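# Regularized Learning and Mosaic Regret in Zero-Sum Games: The Opponent Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

Mosaic regret compares a learner with deviations that depend on its current mixed strategy. Piliouras et al. (2021) showed that replicator dynamics minimizes it in generic $2\times2$ games, even when play cycles forever. We ask which player's algorithm is responsible for this property, and prove that in larger zero-sum games it is the opponent's. Let two players learn with arbitrary analytic regularizers in a generic $n\times n$ zero-sum game with a fully mixed equilibrium, where $n\ge3$. As we approach the equilibrium, the fraction of initial conditions from which a player minimizes mosaic regret tends to one if the opponent's regularizer is quadratic, and to zero otherwise. The player's own regularizer is irrelevant. Against a non-quadratic opponent, we show that an orbit can avoid regret only by asymptotically equidistributing on its energy level, which in $2\times2$ games happens automatically. When both regularizers are quadratic, the positive result is global and extends to discrete time. In almost every zero-sum game and from every initial condition, ordinary online gradient descent in self-play has $O(\sqrt T)$ regret against all smooth deviations, and in particular $O(\sqrt T)$ swap regret.

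## 1. Introduction

Standard learning dynamics in zero-sum games do not settle down. Their time-averages approach equilibrium, while the strategies themselves keep circulating, sometimes chaotically (Sato et al., 2002; Mertikopoulos et al., 2018). One way to judge such play is to ask whether a player could have profited by correcting its mixed strategy according to a fixed rule. This is the viewpoint of $\Phi$-regret (Greenwald and Jafari, 2003; Stoltz and Lugosi, 2007; Gordon et al., 2008).

Piliouras et al. (2021) found that replicator dynamics (RD) passes a demanding version of this test in generic $2\times2$ games. On a cycling orbit, the opponent's average strategy, conditioned on any value of the player's own mixed strategy, is exactly the equilibrium strategy. They introduced *mosaic regret*, which allows piecewise affine corrections, to measure this effect. In $3\times3$ games they reported some favorable experiments and one symmetric counterexample.

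Subsequent work has identified the corrections that a learner can withstand against *every* opponent. Gradient descent controls gradient fields (Ahunbay, 2024), symmetric linear maps (Ahunbay and Bichler, 2025), and proximal maps (Cai et al., 2025). Soleymani et al. (2026) show that, for gradient and mirror descent, the dividing line is exactness of the displacement in the learner's own geometry. When the displacement has nonzero circulation, an adversary can force linear regret. With three or more strategies, this obstruction already rules out swap regret guarantees.

These results treat regret as a property of the learner. The conditional average of Piliouras et al., however, is an average of the *opponent's* play. This suggests a question: when two learners cycle and one of them has no mosaic regret, whose algorithm deserves the credit?

In this paper, we answer this question for regularized learning in generic zero-sum games.

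- **The opponent decides (Theorem 4.1).** Near a fully mixed equilibrium with at least three strategies, a player minimizes mosaic regret on most orbits if the opponent's regularizer is quadratic. Otherwise it has linear mosaic regret on most orbits, and on every non-equilibrium orbit if the game is $3\times3$. Thus, when RD plays against gradient ascent, RD has no mosaic regret and gradient ascent has linear mosaic regret.
- **No regret means equidistribution (Proposition 4.6 and Theorem 4.7).** Orbits that equidistribute on their energy level have no mosaic regret. Against a non-quadratic opponent the converse holds in the limit of small energy.
- **Gradient self-play is regret-free (Theorems 4.9 and 5.1).** In almost every zero-sum game of any size, projected gradient play minimizes mosaic regret on every grid partition, from every initial condition. The external regret bound of Zinkevich (2003) holds, up to a game-dependent constant, against all smooth deviations, with no exactness assumption.

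Section 2 fixes the setting, and Section 3 expresses mosaic regret through invariant measures. Section 4 contains the main analysis. Section 5 treats smooth, swap, and strong swap regret, and Section 6 discusses related work and limitations.

## 2. Preliminaries

### 2.1 Game Theory

A zero-sum game is a matrix $A\in\mathbb R^{n\times m}$. The row player chooses $x\in X=\Delta_n$ to maximize $x^\top Ay$, and the column player chooses $y\in Y=\Delta_m$ to minimize it. We write $z=(x,y)\in Z=X\times Y$.

We call a game *regular* if it has a unique equilibrium $z_*=(x_*,y_*)$, the two supports have the same size $d+1$, and every unused strategy is strictly worse than the used ones against the opponent's equilibrium strategy. Almost every game is regular (see Bohnenblust et al., 1950), and we consider only regular games.

Let $Z_*$ be the face of $Z$ whose relative interior contains $z_*$, and let $V=V_1\times V_2$ be its direction space. The bilinear form $u^\top Av$ is nondegenerate on $V_1\times V_2$, since otherwise the equilibrium would not be unique. The *gap*
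$$g(z)=x_*^\top Ay-x^\top Ay_*$$
is affine and nonnegative on $Z$, and vanishes exactly on $Z_*$.

### 2.2 Regularized Learning Dynamics

A *regularizer* is a real-analytic function on the relative interior of a simplex whose Hessian is positive definite along the simplex. It is *quadratic* if it is a polynomial of degree two. Given regularizers $h_1,h_2$, the players follow
$$\frac{d}{dt}\nabla h_1(x^t)=Ay^t,\qquad \frac{d}{dt}\nabla h_2(y^t)=-A^\top x^t, \tag{1}$$
where both sides are read as linear functionals on vectors with zero sum. This is continuous-time follow-the-regularized-leader, for as long as play is fully mixed. Negative entropy gives RD, and $\frac12\|x\|^2$ gives gradient ascent.

Suppose that $z_*$ is fully mixed or that both regularizers are quadratic. The Hessians at $z_*$ then define inner products on $V_1$ and $V_2$. By the singular value decomposition, there are orthonormal bases $(u_k)$ and $(v_k)$ such that
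$$u_k^\top Av_l=\omega_k\delta_{kl},\qquad \omega_k>0.$$
We call $\omega=(\omega_1,\dots,\omega_d)$ the *frequencies*. They are *nonresonant* if $\nu\cdot\omega\ne0$ for all $\nu\in\mathbb Z^d\setminus\{0\}$.

**Remark 2.1.** For fixed supports, the corresponding submatrix of $A$ is a smooth function of the value of the game and the data $(x_*,y_*,(u_k),(v_k),\omega)$. These parameters range over a manifold of dimension $(d+1)^2$, so null sets of parameters give null sets of games. A property that holds for almost all data therefore holds for almost every game. For example, almost every game satisfies, for some $c>0$,
$$|\nu\cdot\omega|\ge c|\nu|^{-d}\qquad\text{for all }\nu\in\mathbb Z^d\setminus\{0\}. \tag{2}$$

### 2.3 Energy Levels

Let $z_*$ be fully mixed, so that $n=m=d+1$. We use the coordinates
$$p_k=\langle\nabla h_1(x)-\nabla h_1(x_*),u_k\rangle,\qquad q_k=\langle\nabla h_2(y)-\nabla h_2(y_*),v_k\rangle .$$
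Let $F(p)=h_1(x_*)-h_1(x)-\langle\nabla h_1(x),x_*-x\rangle$ be the Bregman divergence, and define $G(q)$ from $h_2$ in the same way. Legendre duality gives $x-x_*=\sum_k\partial_kF\,u_k$ and $y-y_*=\sum_k\partial_kG\,v_k$. Hence (1) becomes
$$\dot p_k=\omega_k\,\partial_kG(q),\qquad \dot q_k=-\omega_k\,\partial_kF(p). \tag{3}$$
This is the known Hamiltonian form of the dynamics (Hofbauer, 1996; Bailey and Piliouras, 2019), with conserved energy $H=F+G$.

The functions $F,G$ do not depend on $\omega$. Their expansions in homogeneous terms are
$$F=\tfrac12|p|^2+F_3+F_4+\cdots,\qquad G=\tfrac12|q|^2+G_3+G_4+\cdots.$$
We write $F_{ijk},G_{ijk}$ for the third derivatives at zero, so that $G_{ijk}=-D^3h_2(y_*)[v_i,v_j,v_k]$. If $h_2$ is quadratic, then $G=\frac12|q|^2$ exactly.

For small $\varepsilon>0$, the level $S_\varepsilon=\{H=\varepsilon^2\}$ is a compact invariant sphere. Its *Liouville measure* $\lambda_\varepsilon$ is surface measure divided by $|\nabla H|$, normalized to have mass one.

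We call $(p_k,q_k)$ the $k$-th *mode* and put $E_k=\frac12(p_k^2+q_k^2)$. The linearization of (3) is the vector field
$$L_0=\sum_k\omega_k\,(q_k\partial_{p_k}-p_k\partial_{q_k}),$$
which rotates mode $k$ at speed $\omega_k$. The torus $\mathbb T^d$ acts by rotating the modes independently. If $\omega$ is nonresonant, Kronecker's theorem shows that every measure invariant under the flow of $L_0$ is invariant under $\mathbb T^d$. A function that is odd in $q$ has zero average over every orbit of $\mathbb T^d$.

## 3. From Mosaic Regret to Average Opponent Strategies

### 3.1 $\Phi$-Regret and Mosaic Regret

The row player's regret against a Borel map $\phi:X\to X$ is
$$\mathrm{Reg}_T(\phi)=\int_0^T(\phi(x^t)-x^t)^\top Ay^t\,dt,$$
with a sum in place of the integral in discrete time. *Swap regret* is the supremum over the linear maps induced by maps between pure strategies. *Strong swap regret* is the supremum over all Borel maps.

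**Definition 3.1.** For a finite Borel partition $\mathcal P$ of $X$, the *mosaic regret* $\mathrm{MR}_T(\mathcal P)$ is the supremum of $\mathrm{Reg}_T(\phi)$ over maps $\phi:X\to X$ that are affine on each cell. The partition is *tame* if the boundaries of its cells have Lebesgue measure zero. Along a given orbit, the player *minimizes mosaic regret* if $\mathrm{MR}_T(\mathcal P)=o(T)$ for every tame $\mathcal P$. It has *linear mosaic regret* if $\liminf_T \mathrm{MR}_T(\mathcal P)/T>0$ for some tame $\mathcal P$.

This is the definition of Piliouras et al. (2021), applied to a single orbit and restricted to tame partitions. The partitions in their experiments are tame. Proposition 5.2 shows that some such restriction is necessary.

### 3.2 Balanced Measures

The *limit measures* of an orbit are the weak limit points of its empirical distributions on $[0,T]$ as $T\to\infty$. They form a nonempty compact set. For orbits of (3) on $S_\varepsilon$, they are invariant.

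**Definition 3.2.** A probability measure $\mu$ on $Z$ is *balanced* if $\mathbb E_\mu[y\mid x]=y_*$.

In the coordinates of Section 2.3, this means that $\int a(p)\,\partial_kG(q)\,d\mu=0$ for every $k$ and every continuous $a$.

**Lemma 3.3.**

1. *Suppose that every limit measure is balanced, is carried by $Z_*$, and gives no mass to $\{x\in\partial\Omega,\ y\ne y_*\}$ for any $\Omega\in\mathcal P$. Then $\mathrm{MR}_T(\mathcal P)=o(T)$.*
2. *Suppose that the orbit stays in a compact subset of the relative interior of $Z_*$. If some limit measure is unbalanced, the player does not minimize mosaic regret. If all are unbalanced, it has linear mosaic regret.*

*Proof.* Since $x_*$ is a best response to $y_*$, and $y_*$ to $x_*$,
$$(\phi(x)-x)^\top Ay\le g(z)+(\phi(x)-x)^\top A(y-y_*). \tag{4}$$
Under the hypotheses of part 1, the time-average of $g$ tends to zero. For a cell $\Omega$ and an affine function $\ell$, the function $\mathbf 1_\Omega(x)\ell(x)(y-y_*)$ is almost everywhere continuous and has integral zero under each limit measure. Its time-average therefore tends to zero. The admissible deviations form a bounded subset of a finite-dimensional space of functions, so the convergence is uniform in $\phi$.

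For part 2, let $\mu$ be an unbalanced limit measure. By nondegeneracy, there are $u\in V_1$ and a continuous $a$ with $\int a(x)\,u^\top Ay\,d\mu>0$. After cutting off and rescaling $a$, the map $\phi(x)=x+a(x)u$ is a continuous deviation with positive expected gain under $\mu$. Approximating it uniformly by a map that is constant on the cells of a fine grid proves the first claim.

Positive expected gain is an open condition on $\mu$. If all limit measures are unbalanced, compactness gives finitely many continuous deviations whose largest expected gain is bounded below by a positive constant on the set of limit measures. One fine grid approximates all of them. ∎

## 4. Analysis of Regularized Dynamics under Mosaic Regret

Our main result is the following zero–one law.

**Theorem 4.1.** *Let $n\ge3$, and let $h_1,h_2$ be regularizers on $\Delta_n$. For almost every $n\times n$ zero-sum game with a fully mixed equilibrium, the following hold as $\varepsilon\to0$.*

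1. *If $h_2$ is not quadratic, the row player has linear mosaic regret from all initial conditions in $S_\varepsilon$ outside a set of $\lambda_\varepsilon$-measure $o(1)$. If $n=3$, the exceptional set is empty for all small $\varepsilon$.*
2. *If $h_2$ is quadratic, the row player minimizes mosaic regret from all initial conditions in $S_\varepsilon$ outside a set of $\lambda_\varepsilon$-measure $o(1)$.*

The statement for the column player follows by replacing $A$ with $-A^\top$.

We first show that most orbits lie on invariant tori. We then consider three cases: (I) the opponent's regularizer is not quadratic, (II) it is quadratic, and (III) both regularizers are quadratic. The first two prove Theorem 4.1, and the third gives a global result.

### 4.1 Invariant Tori

Throughout this subsection, the equilibrium is fully mixed and $d\ge2$.

**Lemma 4.2.** *If $h_2$ is not quadratic, then for almost all $y_*$ and $(v_k)$ we have $G_{iij}\neq0$ for all $i\ne j$. The same holds for $h_1$ and $F$.*

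*Proof.* By analyticity, $C=D^3h_2(y_*)$ is nonzero for almost every $y_*$. Suppose that $C[v,v,v']=0$ for all orthonormal pairs $v,v'$. Then $C[v,v,v]$ is constant on the connected unit sphere. Being odd, it vanishes, so $C=0$.

Hence, when $C\ne0$, the analytic function $C[v_i,v_i,v_j]$ of the orthonormal basis is not identically zero. Replacing $v_j$ by $-v_j$ shows that this is true on both components of the orthogonal group. Its zero set is therefore null. ∎

The action-angle variables of the linearized system are given by $p_k=\sqrt{2\omega_kI_k}\cos\theta_k$ and $q_k=-\sqrt{2\omega_kI_k}\sin\theta_k$. For nonresonant $\omega$, the Birkhoff normal form of $H$ begins with $\omega\cdot I+Q(I)$, where $Q$ is a quadratic form. Writing $F_3+G_3=\sum_\nu H_\nu(I)e^{i\nu\cdot\theta}$, second-order averaging gives
$$Q(I)=\langle F_4+G_4\rangle_\theta-\frac12\sum_{\nu}\frac{\nu\cdot\nabla_I|H_\nu(I)|^2}{\nu\cdot\omega}. \tag{5}$$
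Only vectors with $\|\nu\|_1\in\{1,3\}$ occur in the sum.

We use the isoenergetic KAM theorem at an elliptic equilibrium (Arnold et al., 2006, Section 6.3; see also Pöschel, 1982, and Delshams and Gutiérrez, 1996).

**Theorem 4.3 (KAM).** *Let $H$ be analytic and $\omega$ nonresonant, and suppose that $Q$ is nondegenerate on the hyperplane $\{\omega\cdot I=0\}$. There is $\delta=\delta(\varepsilon)\to0$ such that invariant tori cover $S_\varepsilon$ up to a set of $\lambda_\varepsilon$-measure at most $\delta$. Each torus is the image of an analytic embedding $\iota$ of $\mathbb T^d$ that conjugates a nonresonant linear flow to the dynamics. For some radii $r_k$, the map $\iota$ is uniformly within $\delta\varepsilon$ of*
$$\theta\mapsto(r_k\cos\theta_k,\,-r_k\sin\theta_k)_{k\le d}.$$

We call such a torus *good* if $r_k\ge\sqrt\delta\,\varepsilon$ for all $k$. The remaining tori lie where some $E_k=O(\delta\varepsilon^2)$, a set of measure $o(1)$.

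**Lemma 4.4.** *For any regularizers and almost every game with a fully mixed equilibrium, good tori cover $S_\varepsilon$ up to $\lambda_\varepsilon$-measure $o(1)$.*

*Proof.* If both regularizers are quadratic, the flow is linear and the tori $\{E=\text{const}\}$ suffice. Otherwise, fix $F,G$ with $F_{iij}^2+G_{iij}^2>0$ for all $i\ne j$, as Lemma 4.2 allows. Use $I_1,\dots,I_{d-1}$ as coordinates on $\{\omega\cdot I=0\}$. By (5), the determinant of $Q$ on this hyperplane is a rational function of $\omega$. By Remark 2.1, it suffices to show that this function is not identically zero.

At $\omega^\circ=(2,4,\dots,2^d)$, the only denominators in (5) that vanish are those with $\nu=\pm(2e_k-e_{k+1})$. For these,
$$|H_\nu|^2=c_kI_k^2I_{k+1},\qquad c_k=\tfrac1{32}\big(F_{k,k,k+1}^2+G_{k,k,k+1}^2\big)\,\omega_k^2\omega_{k+1}>0.$$
Given nonzero $t_1,\dots,t_{d-1}$, let $\omega\to\omega^\circ$ along $2\omega_k-\omega_{k+1}=s\,c_k(\omega^\circ)/t_k$ with $s\to0$. Then
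$$sQ\longrightarrow Q_t=\sum_{k<d}t_k\,(I_k^2-4I_kI_{k+1}).$$
The determinant of $Q_t$ on $\{\omega^\circ\cdot I=0\}$ is a polynomial in $t$, and it remains to show that this polynomial is nonzero.

For $d=2$, the restricted form is $3t_1I_1^2$. For $d\ge3$, evaluate at $t_{d-1}=0$ and $t_k=100^k$ for $k\le d-2$. With $J_k=10^kI_k$, the form becomes
$$\sum_{k\le d-2}\big(J_k^2-\tfrac25J_kJ_{k+1}\big).$$
Its leading block of size $d-2$ is positive definite by diagonal dominance. Its last column is nonzero, and its last diagonal entry is zero. The Schur complement is therefore negative, and the determinant is nonzero. ∎

**Lemma 4.5.** *For small $\varepsilon$, a good torus carries a unique invariant probability measure $\mu$, which is the only limit measure of every orbit on it. The $p$-marginal of $\mu$ is absolutely continuous, and the torus contains a point with $q=0$.*

*Proof.* The first claim is unique ergodicity of nonresonant linear flows, and $\mu$ is the image of Haar measure under $\iota$.

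By the Poincaré–Miranda theorem, the image of $[0,\pi]^d$ under $p\circ\iota$ contains the box $\prod_k[-r_k+\delta\varepsilon,\,r_k-\delta\varepsilon]$. By Sard's theorem, the Jacobian of $p\circ\iota$ is not identically zero. It is analytic, so it vanishes only on a null set. This gives absolute continuity.

Finally, consider the map sending $\theta$ to the $d$ polar angles $\arg(p_k-iq_k)$ of $\iota(\theta)$. It is within $O(\sqrt\delta)$ of the identity of $\mathbb T^d$. It is thus homotopic to the identity, and hence onto. Where all the angles vanish, $q=0$. ∎

### 4.2 Case I: A Non-Quadratic Opponent

We will show that avoiding regret requires an orbit to spread over its whole energy level. We then show that the invariant tori prevent this.

#### 4.2.1 Equidistribution

We begin with the easy direction, which holds for all regularizers and all $d\ge1$.

**Proposition 4.6.** *The measure $\lambda_\varepsilon$ is balanced. The row player minimizes mosaic regret along every orbit whose empirical distributions converge to $\lambda_\varepsilon$.*

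*Proof.* By the coarea formula, the $p$-marginal of $\lambda_\varepsilon$ is absolutely continuous. Given $p$, the law of $q$ is proportional to surface measure on $\{G=\varepsilon^2-F(p)\}$ divided by $|\nabla G|$. The conditional mean of $\nabla G$ is thus proportional to the integral of the outer unit normal over a closed hypersurface, which is zero. Lemma 3.3(1) applies. ∎

When $d=1$, the level $S_\varepsilon$ is a single periodic orbit, so the hypothesis holds automatically. The weights $1/|\nabla G|$ are then the reciprocal speeds that appear in the $2\times2$ calculation of Piliouras et al. (2021).

The next theorem is the converse at small energy.

**Theorem 4.7.** *Let $d\ge2$, let $\omega$ be nonresonant, and suppose that $G_{iij}\ne0$ for all $i\ne j$. Let $\mu_\varepsilon$ be balanced invariant probability measures on $S_\varepsilon$, for a sequence $\varepsilon\to0$. Then their images under $(p,q)\mapsto(p,q)/\varepsilon$ converge weakly to the uniform measure on the sphere $\{\sum_kE_k=1\}$.*

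By Lemma 3.3(2), the theorem applies to all limit measures of orbits along which the row player minimizes mosaic regret.

*Proof.* We work in the rescaled variables. The vector field becomes $L_\varepsilon=L_0+\varepsilon L_1+O(\varepsilon^2)$, where
$$L_1=\sum_k\omega_k\big(\partial_kG_3(q)\,\partial_{p_k}-\partial_kF_3(p)\,\partial_{q_k}\big).$$
Let $\mu_0$ be a subsequential limit of the rescaled measures. It is carried by the sphere and is invariant under the flow of $L_0$, hence under $\mathbb T^d$. It suffices to determine the law of $E=(E_1,\dots,E_d)$ under $\mu_0$.

*Step 1: a constraint on $\mu_0$.* The operator $L_0$ is diagonal on monomials in the variables $p_k\pm iq_k$, with eigenvalues $i\nu\cdot\omega$. By nonresonance, every polynomial with zero torus average lies in its range, and $L_0$ is invertible on homogeneous cubics.

Let $a(p)$ be a monomial. Since $aq_1$ is odd in $q$, there is a polynomial $U$ with $L_0U=aq_1$. Balance and invariance give, respectively,
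$$\int\big(aq_1+\varepsilon a\,\partial_1G_3\big)\,d\mu_\varepsilon=O(\varepsilon^2),\qquad \int\big(aq_1+\varepsilon L_1U\big)\,d\mu_\varepsilon=O(\varepsilon^2).$$
Subtract, divide by $\varepsilon$, and pass to the limit. We obtain
$$\int\Lambda(E)\,d\mu_0=0, \tag{6}$$
where the polynomial $\Lambda(E)$ is the torus average of $a\,\partial_1G_3-L_1U$.

*Step 2: the Laplace transform of $\Lambda$.* For $\beta\in(0,\infty)^d$, let $\rho=\exp(-\sum_k\beta_kE_k)$. Integrals in Steps 2 and 3 are over $\mathbb R^{2d}$ with Lebesgue measure. Define cubics $K_k$ by
$$L_0K_k=-L_1E_k=-\omega_k\big(p_k\,\partial_kG_3-q_k\,\partial_kF_3\big). \tag{7}$$
Summing over $k$ shows that $\sum_kK_k=F_3+G_3$. Also, $L_1\rho=L_0(\rho\sum_k\beta_kK_k)$. Both $L_0$ and $L_1$ are divergence-free, so two integrations by parts give
$$-\int(L_1U)\rho=\int U\,L_1\rho=-\sum_k\beta_k\int aq_1K_k\,\rho .$$
Integration by parts in $q_1$ gives
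$$\int a\,\partial_1G_3\,\rho=\beta_1\int aq_1(F_3+G_3)\rho=\beta_1\sum_k\int aq_1K_k\,\rho.$$
Since $\rho$ is torus-invariant, adding these identities yields
$$\int\Lambda\rho=\sum_{k\ge2}(\beta_1-\beta_k)\int aq_1K_k\,\rho. \tag{8}$$

*Step 3: isolating one pair of modes.* Take $\alpha\in\mathbb N_0^d$ with $\alpha_1\ge2$ and $\alpha_2\ge1$, and choose
$$a=p_1^{2\alpha_1-3}\,p_2^{2\alpha_2-1}\prod_{k\ge3}p_k^{2\alpha_k}.$$
By parity, the only monomial of $K_k$ that contributes to (8) is $p_1q_1p_2$.

The operator $L_0$ preserves the degree in each mode and reverses parity in $q$. The coefficient of $p_1q_1p_2$ in $K_k$ is therefore determined by those terms on the right of (7) that have degree two in mode 1, have degree one in mode 2, and are even in $q$. For $k\ge3$ there are no such terms. For $k=2$ the only one is $-\frac12\omega_2G_{112}\,q_1^2p_2$. Direct differentiation shows that this term equals
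$$L_0\Big(\kappa\,p_1q_1p_2+\kappa\frac{\omega_1}{\omega_2}(q_1^2-p_1^2)q_2+\tfrac12G_{112}\,q_1^2q_2\Big),\qquad \kappa=\frac{G_{112}\,\omega_1\omega_2}{\omega_2^2-4\omega_1^2}\ne0.$$
Consequently, for a constant $C_\alpha>0$,
$$\int\Lambda\rho=\kappa(\beta_1-\beta_2)\int a\,p_1p_2q_1^2\,\rho=\kappa\,C_\alpha(\beta_1-\beta_2)\prod_k\beta_k^{-\alpha_k-1}.$$
Now $\int(E^\alpha/\alpha!)\rho=(2\pi)^d\prod_k\beta_k^{-\alpha_k-1}$ for every multi-index $\alpha$. It follows that $\Lambda$ is a nonzero multiple of
$$\frac{E^{\alpha-e_1}}{(\alpha-e_1)!}-\frac{E^{\alpha-e_2}}{(\alpha-e_2)!}.$$

*Step 4: moments.* Put $M(\alpha)=\int E^\alpha/\alpha!\;d\mu_0$. Apply (6) and Step 3 to every ordered pair of modes. This gives
$$M(\alpha)=M(\alpha+e_i-e_j)\qquad\text{whenever } i\neq j,\ \alpha_i\ge1,\ \alpha_j\ge1.$$
If $|\alpha|=N$ and $\alpha_i\ge1$, repeated use of this identity gives $M(\alpha)=M(Ne_i)$. For $N\ge2$, the choice $\alpha=e_i+(N-1)e_j$ gives $M(Ne_i)=M(Ne_j)$. Thus $M(\alpha)$ depends only on $N=|\alpha|$ when $N\ge2$.

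The common value is fixed by $\sum_{|\alpha|=N}M(\alpha)=1/N!$, which follows from $\sum_kE_k=1$. The same relation determines the moments of lower degree.

Under the uniform measure on the sphere, $E$ is uniform on the simplex, and its normalized moments also depend only on $|\alpha|$. The two compactly supported laws of $E$ therefore have the same moments and coincide. ∎

#### 4.2.2 Confinement

*Proof of Theorem 4.1(1).* By Remark 2.1 and Lemmas 4.2 and 4.4, we may assume the hypotheses of Theorem 4.7 and the conclusion of Lemma 4.4.

On a good torus, $E_1/\varepsilon^2$ stays within $O(\delta)$ of a constant. Under the uniform measure on the sphere, $E_1$ is not constant, because $d\ge2$. Theorem 4.7 therefore implies that, for all small $\varepsilon$, no good torus carries a balanced invariant measure. Lemmas 3.3(2) and 4.5 give linear mosaic regret on every good torus.

Now let $d=2$. For small $\varepsilon$, some good torus has $r_1^2/2\in[0.45\,\varepsilon^2,0.55\,\varepsilon^2]$. It lies in the shell
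$$S_\varepsilon\cap\{\varepsilon^2/3<E_1<2\varepsilon^2/3\},$$
which is the product of $\mathbb T^2$ with an interval. Within the shell it is homotopic to a torus $\{E_1=\text{const}\}$, so it meets every path that crosses the shell. Since it is invariant, no orbit crosses the shell.

Every limit measure of every orbit on $S_\varepsilon$ thus gives zero mass to one of the open sets $\{E_1<\varepsilon^2/3\}$ and $\{E_1>2\varepsilon^2/3\}$. After rescaling, both sets have positive uniform measure. By Theorem 4.7, none of these limit measures is balanced when $\varepsilon$ is small. Lemma 3.3(2) completes the proof. ∎

### 4.3 Case II: A Quadratic Opponent

A quadratic opponent makes the dynamics reversible in a way that leaves the row player's strategy fixed.

*Proof of Theorem 4.1(2).* Here $G=\frac12|q|^2$, so (3) reads
$$\dot p_k=\omega_kq_k,\qquad \dot q_k=-\omega_k\partial_kF(p).$$
Whatever $F$ is, the reflection $\sigma(p,q)=(p,-q)$ maps orbits to time-reversed orbits.

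Let $\mathcal T$ be a good torus with invariant measure $\mu$. Then $\sigma\mathcal T$ is also an invariant torus on which every orbit is dense. By Lemma 4.5, $\mathcal T$ contains a fixed point of $\sigma$. The two tori therefore intersect, and hence coincide. Uniqueness of $\mu$ gives $\sigma_*\mu=\mu$, so for every continuous $a$,
$$\int a(p)\,\partial_kG(q)\,d\mu=\int a(p)\,q_k\,d\mu=0.$$
Thus $\mu$ is balanced. Its $x$-marginal is absolutely continuous, so Lemma 3.3(1) applies to every tame partition. Lemma 4.4 completes the proof. ∎

### 4.4 Case III: Two Quadratic Regularizers

We now allow any regular $n\times m$ game and any initial condition. Give the direction space of $Z$ the inner product defined by the two constant Hessians. Define the affine field $W$ by
$$\langle W(x,y),(u,v)\rangle=u^\top Ay-x^\top Av.$$
Let $N_Z(z)$ denote the normal cone and $\Pi$ orthogonal projection. *Gradient play* is either the projection dynamics (Nagurney and Zhang, 1996)
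$$\dot z^t=W(z^t)-\zeta^t,\qquad \zeta^t\in N_Z(z^t),$$
or the online gradient method of Zinkevich (2003),
$$z^{t+1}=\Pi_Z\big(z^t+\eta_tW(z^t)\big),$$
with nonincreasing step sizes $\eta_t\in(0,1]$. The former agrees with (1) in the interior. Set
$$b_T=1\ \text{ in continuous time},\qquad b_T=\frac1{\eta_T}+\sum_{t\le T}\eta_t\ \text{ in discrete time}.$$
For $\eta_t=t^{-1/2}$, we have $b_T\le3\sqrt T$. Constants below depend only on the game and the inner product.

Write $w=\Pi_V(z-z_*)$, and let $(p,q)$ be its coordinates in the bases $(u_k),(v_k)$. The field $w\mapsto\Pi_VW(z_*+w)$ is exactly $L_0$. The next lemma shows that the total effect of the boundary and of the unused strategies is at most of order $b_T$. Norms of functions are taken on a fixed ball in $V$, centered at zero, that contains all possible values of $w$.

**Lemma 4.8.** *For every initial condition and every $C^2$ function $U$ on $V$,*
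$$\sum_{t\le T}g(z^t)\le Cb_T,\qquad \Big|\sum_{t\le T}(L_0U)(w^t)\Big|\le C\|U\|_{C^2}\,b_T.$$
*In continuous time, the same bounds hold with integrals.*

*Proof.* We use three facts, valid for $z\in Z$ and $\zeta\in N_Z(z)$, with constants $C,r_0>0$:
$$\langle W(z),z-z_*\rangle=-g(z),\qquad |z-z_*-w|\le Cg(z),\qquad r_0|\Pi_V\zeta|\le\langle\zeta,z-z_*\rangle. \tag{9}$$
The first follows by expansion. For the second, the left side is convex and vanishes on $Z_*$, while $g$ is affine and positive at all other vertices. It suffices to choose $C$ large enough at the vertices. For the third, choose $r_0$ so that $Z_*$ contains the ball of radius $r_0$ around $z_*$ in $z_*+V$. Then test the normal cone inequality at $z_*+r_0\Pi_V\zeta/|\Pi_V\zeta|$.

In discrete time, write $z^t+\eta_tW(z^t)=z^{t+1}+\zeta^t$ with $\zeta^t\in N_Z(z^{t+1})$. Subtract $z_*$, square both sides, and use (9):
$$2\eta_tg(z^t)+2r_0|\Pi_V\zeta^t|\le|z^t-z_*|^2-|z^{t+1}-z_*|^2+C\eta_t^2.$$
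Dividing by $\eta_t$ and summing by parts gives
$$\sum_{t\le T}\Big(g(z^t)+\frac{|\Pi_V\zeta^t|}{\eta_t}\Big)\le Cb_T. \tag{10}$$

By (9), the increment $w^{t+1}-w^t$ differs from $\eta_tL_0(w^t)$ by at most $C\eta_tg(z^t)+|\Pi_V\zeta^t|$. Its norm is at most $C\eta_t$, since projections are nonexpansive. Taylor's formula gives
$$\Big|(L_0U)(w^t)-\frac{U(w^{t+1})-U(w^t)}{\eta_t}\Big|\le C\|U\|_{C^2}\Big(g(z^t)+\frac{|\Pi_V\zeta^t|}{\eta_t}+\eta_t\Big).$$
Another summation by parts, together with (10), proves the claim.

In continuous time, (9) gives $\frac{d}{dt}\frac12|z-z_*|^2\le-g-r_0|\Pi_V\zeta|$. Hence $g+|\Pi_V\zeta|$ has a bounded integral. Integrating
$$\Big|\frac d{dt}U(w)-(L_0U)(w)\Big|\le C\|U\|_{C^1}\big(g+|\Pi_V\zeta|\big)$$
finishes the proof. ∎

Some orbits excite only a subset of the modes, so we need a slightly different condition on the partition. Call $\mathcal P$ *transversal* if its cell boundaries meet each of the flats
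$$x_*+\operatorname{span}\{u_k:k\in K\},\qquad \emptyset\ne K\subseteq\{1,\dots,d\},$$
in a null subset of that flat.

Suppose that the cell boundaries of a fixed partition are null in every face of $X$ of positive dimension. By Fubini's theorem and Remark 2.1, it is transversal for almost every game. In particular, for almost every game all rational grids are transversal. A partition into shells of a strictly convex function, such as the KL shells of Piliouras et al. (2021), is transversal for every game.

**Theorem 4.9.** *Let the game be regular, and let $b_T=o(T)$. If $\omega$ is nonresonant, then gradient play satisfies $\mathrm{MR}_T(\mathcal P)=o(T)$ from every initial condition and for every transversal $\mathcal P$. If $\omega$ is resonant, some continuous-time orbit has linear mosaic regret.*

*Proof.* Let $\omega$ be nonresonant and let $\mu$ be a limit measure. By Lemma 4.8, $\mu$ is carried by $Z_*$ and satisfies $\int L_0U\,d\mu=0$ for every smooth $U$. It is therefore invariant under the flow of $L_0$, and so is a mixture of Haar measures on tori $\{E=\text{const}\}$.

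Each such measure is symmetric under $q\mapsto-q$, so $\mu$ is balanced. On a torus with $K=\{k:E_k>0\}$ nonempty, $x$ has a density on the corresponding flat. If $K$ is empty, then $y=y_*$. Lemma 3.3(1) applies.

Conversely, suppose that $\nu\cdot\omega=0$ and, after relabeling, $\nu_1\ne0$. Take a small torus $p_k=r\cos\theta_k$, $q_k=-r\sin\theta_k$ in $Z_*$. By strict suboptimality of the unused strategies, gradient play on this torus is the flow of $L_0$. The density $1+\sin(\nu\cdot\theta)$ is invariant.

Using Chebyshev polynomials, choose $a(p)$ so that, on the torus,
$$a(p)\,q_1=\sin(\nu_1\theta_1)\prod_{k\ge2}\cos(\nu_k\theta_k).$$
The integral of this function against the invariant density is positive. By Birkhoff's theorem, its time-average converges to a positive number along some orbit. All limit measures of that orbit are unbalanced, and Lemma 3.3(2) applies. ∎

The positive statement does not come from convergence to equilibrium. Whenever $d\ge1$, continuous-time gradient play rotates forever on the small tori used in the proof. Standard Rock–Paper–Scissors has $\omega_1=\omega_2$, so it falls in the resonant case.

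## 5. Linking Mosaic Regret to Other Regret Notions

### 5.1 Smooth Deviations and Swap Regret

For smooth deviations, Lemma 4.8 also gives a rate. Let $\|\phi\|_{C^k}$ be the infimum of the $C^k$ norms of extensions of $\phi$ to the affine hull of $X$.

**Theorem 5.1.** *Consider gradient play in a regular game, from any initial condition.*

1. *If the frequencies are distinct, the swap regret is at most $Cb_T$.*
2. *If (2) holds, every deviation $\phi$ of class $C^{2d+3}$ satisfies*
$$\mathrm{Reg}_T(\phi)\le C\big(1+\|\phi\|_{C^{2d+3}}\big)\,b_T.$$

*In almost every zero-sum game, these regrets are therefore $O(1)$ in continuous time and $O(\sqrt T)$ with $\eta_t=t^{-1/2}$, for both players.*

*Proof.* Extend $\phi$, put $\hat x=x_*+\sum_kp_ku_k$, and define
$$j(p,q)=(\phi(\hat x)-\hat x)^\top A\sum_lq_lv_l.$$
By (4) and (9), the instantaneous regret is at most $j(w)+C(1+\|\phi\|_{C^1})g(z)$. By Lemma 4.8, it suffices to solve $L_0U=j$ with a suitable bound on $\|U\|_{C^2}$.

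For a swap deviation, $j$ is a linear combination of the functions $q_l$ and $p_kq_l$. Part 1 follows from
$$L_0p_l=\omega_lq_l,\qquad L_0p_k^2=2\omega_kp_kq_k,\qquad L_0(\omega_lp_kp_l+\omega_kq_kq_l)=(\omega_l^2-\omega_k^2)\,p_kq_l.$$

For part 2, let $R_\theta$ denote the torus action and set
$$j_\nu(w)=\int_{\mathbb T^d}j(R_\theta w)\,e^{-i\nu\cdot\theta}\,d\theta,$$
with normalized Haar measure. Then $L_0j_\nu=i(\nu\cdot\omega)j_\nu$, and $j_0=0$ because $j$ is odd in $q$. Integrating by parts $2d+1$ times in $\theta$ gives
$$\|j_\nu\|_{C^2}\le C|\nu|^{-2d-1}\|j\|_{C^{2d+3}}.$$
By (2), the series $U=\sum_{\nu\ne0}j_\nu/(i\nu\cdot\omega)$ converges in $C^2$, with norm at most $C\|j\|_{C^{2d+3}}$. It solves $L_0U=j$. ∎

In particular, in almost every zero-sum game, the empirical joint distribution of unmodified gradient play is an $O(T^{-1/2})$-approximate correlated equilibrium.

### 5.2 Strong Swap Regret versus Mosaic Regret

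In $2\times2$ games, Piliouras et al. (2021) obtain a guarantee against all measurable deviations. With three or more strategies, no choice of regularizers does so, because a player's mixed strategy essentially reveals the time.

**Proposition 5.2.** *In the setting of Theorem 4.1, for any $h_1,h_2$, the row player has linear strong swap regret from all initial conditions in $S_\varepsilon$ outside a set of $\lambda_\varepsilon$-measure $o(1)$. This is witnessed by a deviation that is constant on the cells of a finite Borel partition.*

*Proof.* The orbits that meet $S_\varepsilon\cap\{q=0\}$ sweep out a set of dimension at most $d<2d-1$, which is null. Take an orbit on a good torus that avoids $\{q=0\}$. Then $\dot p$ never vanishes, and the average speed is positive in both time directions. The curve $p^t$ thus has an analytic arc-length parametrization $\gamma:\mathbb R\to\mathbb R^d$.

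Suppose that $\gamma(s)=\gamma(t)$ for uncountably many pairs $s\ne t$. These pairs accumulate at a point off the diagonal, where two regular analytic arcs of $\gamma$ must overlap. By analytic continuation, either $\gamma(t)=\gamma(c-t)$ for all $t$, or $\gamma(t)=\gamma(c+t)$ for all $t$ with $c\ne0$. The first identity gives $\gamma'(c/2)=0$, which is impossible. The second makes $\gamma$ a closed curve, contradicting the absolute continuity in Lemma 4.5.

Hence $t\mapsto x^t$ is injective outside a countable set. By the Lusin–Souslin theorem, there is a Borel map $\phi$, with values in the pure strategies, such that $\phi(x^t)$ is a best response to $y^t$ for almost every $t$. Its average regret tends to
$$\int\big(\max_i(Ay)_i-x^\top Ay\big)\,d\mu,$$
where $\mu$ is the invariant measure of the torus. Since $x$ is fully mixed, the integrand is positive whenever $y\ne y_*$. The integral is therefore positive. ∎

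## 6. Discussion

The closest results to ours are the $2\times2$ theorem of Piliouras et al. (2021) and the adversarial characterizations of Ahunbay (2024) and Soleymani et al. (2026). The latter describe deviations that can be controlled by a potential depending on the learner's own state. The function $U$ in Theorem 5.1 depends on both players' states, which is why exactness is no longer needed.

Several other works concern neighboring questions. Piliouras et al. (2026) record the bounded swap regret of RD with two strategies. Viossat (2007) shows that RD can avoid correlated equilibria in general-sum games. Paes Leme et al. (2024) show that no-swap-regret self-play forces a strong form of convergence in almost all symmetric zero-sum games under symmetric initialization. Singh et al. (2000) analyze projected gradient play in $2\times2$ games through its ellipses and their interaction with the boundary.

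Some of our ideas come from mechanics. Time-reversal symmetry is a familiar reason for a mean current to vanish, and phase-space averages give sum rules for such currents (Flach et al., 2000; Schanz et al., 2001). The use of KAM tori to rule out ergodicity is classical (Markus and Meyer, 1974). To our knowledge, the dependence of regret on the opponent's regularizer, the converse in Theorem 4.7, and the self-play guarantees of Theorems 4.9 and 5.1 are new.

Our results have three main limitations. First, Theorem 4.1 is local. It makes no claim about the specific orbits simulated by Piliouras et al. (2021), although Proposition 4.6 would explain their observations if those orbits were close to equidistributed. Second, when $n\ge4$ we do not know whether the exceptional set in Theorem 4.1(1) is empty. Theorem 4.7 shows that any regret-free orbit would have to wander past the invariant tori and spread almost uniformly over its energy level. Third, the constants in Theorem 5.1 depend on the game and are not controlled near resonances.

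## References

- M. Ş. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. Preprint, 2024.
- M. Ş. Ahunbay and M. Bichler. Semicoarse correlated equilibria and LP-based guarantees for gradient dynamics in normal-form games. Preprint, 2025.
- V. I. Arnold, V. V. Kozlov, and A. I. Neishtadt. *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd edition. Springer, 2006.
- J. P. Bailey and G. Piliouras. Multi-agent learning in network zero-sum games is a Hamiltonian system. *AAMAS*, 2019.
- H. F. Bohnenblust, S. Karlin, and L. S. Shapley. Solutions of discrete, two-person games. *Contributions to the Theory of Games I*, 1950.
- Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng. Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games. arXiv:2511.01852, 2025.
- A. Delshams and P. Gutiérrez. Estimates on invariant tori near an elliptic equilibrium point of a Hamiltonian system. *Journal of Differential Equations*, 131, 1996.
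- S. Flach, O. Yevtushenko, and Y. Zolotaryuk. Directed current due to broken time-space symmetry. *Physical Review Letters*, 84, 2000.
- G. J. Gordon, A. Greenwald, and C. Marks. No-regret learning in convex games. *ICML*, 2008.
- A. Greenwald and A. Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. *COLT*, 2003.
- J. Hofbauer. Evolutionary dynamics for bimatrix games: A Hamiltonian system? *Journal of Mathematical Biology*, 34, 1996.
- L. Markus and K. R. Meyer. Generic Hamiltonian dynamical systems are neither integrable nor ergodic. *Memoirs of the AMS*, 144, 1974.
- P. Mertikopoulos, C. Papadimitriou, and G. Piliouras. Cycles in adversarial regularized learning. *SODA*, 2018.
- A. Nagurney and D. Zhang. *Projected Dynamical Systems and Variational Inequalities with Applications*. Kluwer, 1996.
- R. Paes Leme, G. Piliouras, and J. Schneider. Convergence of no-swap-regret dynamics in self-play. *NeurIPS*, 2024.
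- G. Piliouras, I. Gemp, S. Liu, and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.
- G. Piliouras, M. Rowland, S. Omidshafiei, R. Elie, D. Hennes, J. Connor, and K. Tuyls. Evolutionary dynamics and $\Phi$-regret minimization in games. arXiv:2106.14668, 2021.
- J. Pöschel. Integrability of Hamiltonian systems on Cantor sets. *Communications on Pure and Applied Mathematics*, 35, 1982.
- Y. Sato, E. Akiyama, and J. D. Farmer. Chaos in learning a simple two-person game. *PNAS*, 99, 2002.
- H. Schanz, M.-F. Otto, R. Ketzmerick, and T. Dittrich. Classical and quantum Hamiltonian ratchets. *Physical Review Letters*, 87, 2001.
- S. Singh, M. Kearns, and Y. Mansour. Nash convergence of gradient dynamics in general-sum games. *UAI*, 2000.
- A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.
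- G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. *Games and Economic Behavior*, 59, 2007.
- Y. Viossat. The replicator dynamics does not lead to correlated equilibria. *Games and Economic Behavior*, 59, 2007.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.
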